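# Self bounding algorithms that need every example

Claude

*Autonomous unpublished manuscript*

**Abstract**

A self bounding learning algorithm outputs a hypothesis together with an error bound that fails with probability at most $\delta$ under every distribution. Freund observed that such algorithms, unlike cross validation, can train on the whole sample. We determine how much the last example can be worth to them.

For large $m$, $e^{-\sqrt m}\le\delta\le 1/16$ and $\ln(1/\delta)/m\le\gamma\le1/2$, we construct a binary classification problem on which every learner given $m-1$ examples has expected error at least $1/2-\gamma$, while a self bounding algorithm given $m$ examples certifies error $O(\ln(1/\delta)/(\gamma m))$. We prove that this trade-off is optimal up to a constant factor. On the same problem the expected bound of Freund's general algorithm is at least $1/2-\gamma-5\delta-1/m$, whichever learner it is applied to.

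In our construction the instances carry information about the target. If the input distribution is known, a bound of order $\ln(1/\delta)/m$ forces a constant advantage over guessing $\Omega(\log(1/\delta))$ examples earlier. We show that this is tight for $e^{-\sqrt m}\le\delta\le1/\ln m$.

## 1 INTRODUCTION

The simplest way to bound the error of a learned hypothesis is to test it on examples that were withheld from training. Freund [6] proposed to compute the bound from the training set itself. His algorithm **SB-ESQ** counts the hypotheses that a learner could have produced if its statistical queries had received slightly different answers. The benefit he names, in comparison with cross validation, is that nothing has to be withheld.

How large can this benefit be? There is reason to expect that it is small. The bound has to be valid for every distribution, including those with random labels, so the sample must contain evidence that the labels are predictable. The natural evidence is that most labels can be predicted from the rest of the sample. But then a good hypothesis could have been learned from fewer examples. We show that this reasoning is correct for **SB-ESQ** and wrong for self bounding algorithms in general.

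To see what other evidence is possible, suppose that the label of each point is a secret, and that every other point holds a share of it. Any $m$ shares reveal the secret, while $m-1$ shares reveal nothing. A sample of size $m$ then determines the label of every point outside it, but none of its own labels can be checked. Now let accidental coincidences in the sample disclose a small random fraction of the secrets. This hardly helps in prediction, but it allows an audit of the shares and the labels. We design an audit that no distribution can evade.

For one choice of parameters the result is the following.

* With $m-1$ examples, every learner has expected error at least $1/2-\sqrt{(\ln m)/m}$.
* With $m$ examples, the expected bound of **SB-ESQ** is at least $1/2-O(\sqrt{(\ln m)/m})$, for every underlying learner.
* With $m$ examples, our algorithm outputs the bound $O(\sqrt{(\ln m)/m})$ with probability $1-O(1/m)$. Under every distribution its bound fails with probability at most $1/m$.

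In the first part of the paper we prove two lower bounds, one for **SB-ESQ** and one for all self bounding algorithms. In the second part we give the construction, which meets the general lower bound up to a constant factor. The construction is artificial and is tailored to $m$. In the last part we consider ordinary training error minimization under the uniform input distribution. There a similar gap appears, with about $\log_2(1/\delta)$ examples in place of one.

### 1.1 RELATION TO OTHER WORK

Langford and Blum [14] gave a more efficient version of Freund's method. Blum, Kalai and Langford [2] compared cross validation and progressive validation with a hold-out set. Bax and Le [1] and Foong et al. [5] compared bounds computed from the training set with bounds that use a hold-out set. These comparisons concern particular families of bounds. Ours ranges over all valid bounds and all learners.

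It is known that leave-one-out estimates can be far from the true error (Kearns and Ron [13]), and that learning curves can drop abruptly (Haussler et al. [10]). Closest to our examples is the discussion of parities by Gastpar et al. [8], where a constant number of additional examples makes the error of a learner estimable. Their estimator has to be correct only on a given family of distributions. Our bound has to be correct on all distributions, and this is the main difficulty.

Limits on estimating or certifying the error are proved in [7, 8] and, for black-box tests, by Luo and Barber [15]. Dughmi and Pour [4] study guarantees that can be certified from unlabeled data. We know of no earlier distribution-free bound that is close to zero at a sample size where one example fewer leaves every learner close to chance.

Our tools are classical. We use Shamir's secret sharing [16]. Secret sharing has been used for other separations in learning, for example by Jafar, Asilis and Dughmi [12]. Verifying shared secrets by opening a random part is the cut-and-choose method (see [3]). Counting collisions to check that a distribution is spread out goes back to Goldreich and Ron [9]. Section 4 uses the double sample argument of Vapnik and Chervonenkis [17], which Herbrich and Williamson [11] adapted to specific algorithms.

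## 2 LOWER BOUNDS FOR SELF BOUNDING ALGORITHMS

Examples are pairs $(x,y)\in X\times\{0,1\}$, where $X$ is finite. A sample $S$ consists of $m$ independent examples from a distribution $\mathcal D$. We write $\mathrm{err}(h)$ for the error of a hypothesis $h$ under $\mathcal D$, and $\widehat{\mathrm{err}}(h)$ for its error on $S$.

A self bounding algorithm maps $S$ to a hypothesis $h^*$ and a number $b$. Following [6], we call it *sound* if
$$\mathbf P_{S\sim\mathcal D^m}\left[\mathrm{err}(h^*)>b\right]\le\delta\qquad\text{for every distribution }\mathcal D .$$
We fix $m$ and $\delta$ throughout. For other values an algorithm can simply output $b=1$.

**Definition 1** *A* problem *is a probability distribution over finitely many distributions $\mathcal D$. Its* edge *at sample size $n$ is*
$$\gamma_n=\frac12-\min_{\mathbf A}\ \mathbf E_{\mathcal D}\,\mathbf E_{S\sim\mathcal D^n}\left[\mathrm{err}(\mathbf A(S))\right],$$
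*where the minimum is over all maps from samples to functions $X\to\{0,1\}$. The problem has a* known input distribution *if all of its distributions have the same marginal on $X$. An algorithm* certifies $\epsilon$ with probability $p$ *on the problem if $\mathbf P[b\le\epsilon]\ge p$, over the choice of $\mathcal D$ and $S$.*

The learner in this definition knows the problem, has unlimited time, and may output any function. Randomization would not help it. Clearly $0\le\gamma_0\le\gamma_1\le\dots\le1/2$. Note that soundness always refers to all distributions, and not only to those of the problem.

We begin with **SB-ESQ**, and recall what we need from [6]. An **ESQ** algorithm $\mathbf A$ is a deterministic algorithm that sees $S$ only through the empirical means of binary queries. The tree $\mathcal T(\mathcal D,\eta)$ contains all runs of $\mathbf A$ in which every answer is within $\eta$ of the true mean of its query. The tree $\widehat{\mathcal T}(S,\eta)$ is defined in the same way from the empirical means. The sets of queries and of output hypotheses in a tree are denoted $\mathrm Q(\cdot)$ and $\mathrm H(\cdot)$.

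**SB-ESQ** computes a tolerance $\alpha$ from the sample and outputs $h^*=\mathbf A(S)$ together with
$$b=\widehat{\mathrm{err}}(h^*)+\sqrt{\frac1{2m}\ln\frac{2|\mathrm H(\widehat{\mathcal T}(S,2\alpha))|}{\delta}} .$$
Lemmas 6 and 7 of [6] provide a number $\eta$, independent of $S$, with two properties. First,
$$2|\mathrm Q(\mathcal T(\mathcal D,\eta))|\,e^{-2m\eta^2}=\delta/2. \tag{1}$$
Second, if every query of $\mathcal T(\mathcal D,\eta)$ has empirical mean within $\eta$ of its true mean, then $\alpha\ge\eta$ and $\mathcal T(\mathcal D,\eta)$ is contained in $\widehat{\mathcal T}(S,2\alpha)$.

**Theorem 2** *Let $m\ge2$. For every problem and every* **ESQ** *algorithm, the bound of* **SB-ESQ** *satisfies*
$$\mathbf E[b]\ \ge\ \frac12-\gamma_{m-1}-5\delta-\frac1m .$$

**Proof:** We construct a learner that uses only the first $m-1$ examples. Let $G$ be the set of outputs of $\mathbf A$ over all possible values of the last example. The learner outputs the $h'\in G$ that makes the fewest mistakes on the first $m-1$ examples. Since $h^*\in G$, we have $\widehat{\mathrm{err}}(h')\le\widehat{\mathrm{err}}(h^*)+1/m$.

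Fix $\mathcal D$. We claim that there is a set $H_0$, independent of $S$, such that with probability at least $1-4\delta$,
$$G\subseteq H_0\subseteq\mathrm H(\widehat{\mathcal T}(S,2\alpha)).$$

If $\eta\ge1/2$, let $H_0$ be the set of all outputs of $\mathbf A$ on samples of size $m$. By (1) and Hoeffding's inequality, $2\alpha\ge1$ with probability at least $1-\delta/2$. In that case the empirical tree allows all answers, and the claim follows.

If $\eta<1/2$, let $H_0=\mathrm H(\mathcal T(\mathcal D,\eta))$. Equation (1) implies $\eta\ge1/m$. All queries of $\mathcal T(\mathcal D,\eta)$ are answered to within $\eta-1/m$, except with probability
$$2|\mathrm Q(\mathcal T(\mathcal D,\eta))|\,e^{-2m(\eta-1/m)^2}\le e^{4\eta}\delta/2\le4\delta .$$
When they are, they remain accurate to within $\eta$ after any change of the last example. This gives both inclusions.

By Hoeffding's inequality, with probability at least $1-\delta/2$ every $h\in H_0$ satisfies $\mathrm{err}(h)\le\widehat{\mathrm{err}}(h)+\sqrt{\ln(2|H_0|/\delta)/(2m)}$. Hence $\mathrm{err}(h')\le b+1/m$ with probability at least $1-5\delta$. Taking expectations, and using $\mathbf E[\mathrm{err}(h')]\ge1/2-\gamma_{m-1}$, proves the theorem. ■

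For a general sound algorithm the restriction is much weaker. The next theorem also holds for randomized algorithms.

**Theorem 3** *Suppose that a sound algorithm certifies $\epsilon\in[0,1/2)$ with probability $p$ on some problem. Then*
$$p\log_2\frac1\delta\ \le\ k+4\epsilon m\,\gamma_{m-k} \tag{2}$$
*for $k=1$. If the input distribution is known, then (2) holds for all $1\le k\le m$.*

**Proof:** Fix $\epsilon'\in(\epsilon,1/2)$. Modify each distribution of the problem by replacing the label with a fair coin with probability $2\epsilon'$. Let $P$ and $P'$ be the laws of the sample in the original and the modified problem.

After the modification every hypothesis has error at least $\epsilon'$. Soundness therefore gives $P'[b\le\epsilon]\le\delta$. Measuring divergence and entropy in bits, the data processing inequality yields
$$\mathrm{KL}(P\|P')\ge p\log_2(1/\delta)-1. \tag{3}$$

Let $J$ be the set of replaced positions, so that $\mathbf E|J|=2\epsilon'm$, and let $P_J$ be the law of the modified sample given $J$. By convexity, $\mathrm{KL}(P\|P')\le\mathbf E_J\,\mathrm{KL}(P\|P_J)$. Exchangeability and the chain rule give
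$$\mathrm{KL}(P\|P_J)=\sum_{i=1}^{|J|}\Big(1-\mathrm{Ent}(y_{m-i+1}\mid x_1,\dots,x_m,\,y_1,\dots,y_{m-i})\Big). \tag{4}$$

The entropy of a bit with mean $u$ is at least $2\min(u,1-u)$. Thus the conditional entropy of a label is at least twice the least probability of error in predicting it. If we condition on all instances and all other labels, that probability is $1/2-\gamma_{m-1}$. Further conditioning can only decrease entropy, so each term of (4) is at most $2\gamma_{m-1}$.

If the input distribution is known, then $x_{m-i+2},\dots,x_m$ are independent of the first $m-i+1$ examples and can be dropped from the $i$th term. That term is then at most $2\gamma_{m-i}$. This is at most $1$ for $i<k$ and at most $2\gamma_{m-k}$ for $i\ge k$.

In both cases $\mathrm{KL}(P\|P')\le k-1+4\epsilon'm\gamma_{m-k}$. Combine this with (3) and let $\epsilon'$ decrease to $\epsilon$. ■

Theorem 3 leaves open the possibility that $\epsilon$ and $\gamma_{m-1}$ are both small, provided that their product is at least of order $\ln(1/\delta)/m$. We now show that this possibility is realized.

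## 3 ERROR BOUNDS THAT NEED EVERY EXAMPLE

The following is the main theorem of the paper.

**Theorem 4** *There are constants $C$ and $m_0$ such that the following holds whenever*
$$m\ge m_0,\qquad e^{-\sqrt m}\le\delta\le\frac1{16},\qquad\frac{\ln(1/\delta)}m\le\gamma\le\frac12 . \tag{5}$$
*There are a problem and a deterministic self bounding algorithm* **Audit***, both depending on $m$, $\delta$ and $\gamma$, such that:*

1. *The problem has $\gamma_{m-1}\le\gamma$.*
2. *On each distribution of the problem, with probability at least $1-\delta-1/m$,* **Audit** *outputs a hypothesis with zero error and a bound $b\le C\ln(1/\delta)/(\gamma m)$.*
3. **Audit** *is sound.*

*The examples have length polynomial in $m$. Given a fixed table of polynomial size,* **Audit** *is a polynomial time* **ESQ** *algorithm.*

We assume throughout that $m_0$ is large enough, and we do not optimize constants. Set
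$$\ell=\Big\lceil\ln\frac{16}\delta\Big\rceil,\qquad V=\Big\lfloor\frac{m^2}{500\,\ell}\Big\rfloor,\qquad K=400\,\ell,\qquad\beta=\frac{\gamma}{500\,\ell},\qquad s=\Big\lceil\frac{600}\beta\Big\rceil .$$
It follows from (5) that
$$\ell\le3\ln\frac1\delta,\qquad V=\Omega(m^{3/2}),\qquad\frac{m^2}{2V}\le251\,\ell,\qquad\beta\ge\frac1{1500\,m}. \tag{6}$$

Let $\mathbb F$ be the smallest field of characteristic two with more than $m^3$ elements. We call its nonzero elements *names*. Their number $q$ satisfies $m^3\le q<2m^3$. Let $\pi:\mathbb F\to\{0,1\}$ be a coordinate in the binary representation of $\mathbb F$. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ of degree less than $m$.

We call the numbers $1,\dots,V$ *buckets*. The table mentioned in the theorem assigns to each bucket $v$ a set of names $N(v)$. These are the names whose secrets are disclosed when two examples fall in $v$.

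**Lemma 5** *There are sets of names $N(1),\dots,N(V)$ such that*

1. *$\sum_v|N(v)|\le2\beta qV$, and*
2. *every set of at least $s$ names is disjoint from $N(v)$ for at most $V/300$ buckets $v$.*

**Proof:** Put each name in each set independently with probability $\beta$. By Markov's inequality, the first property holds with probability at least $1/2$. By a union bound over sets of $s$ names and sets of buckets, the second fails with probability at most $q^s\,2^Ve^{-\beta sV/300}$.

We have $\beta s\ge600$, and (6) gives $\beta V\ge600\ln q$. Therefore $\beta sV/300\ge V+s\ln q$. The second property thus fails with probability at most $(2/e)^V<1/2$. ■

Fix such a table. An instance is a tuple
$$x=\big(t,\ v,\ (a_u)_{u\ne t},\ (c_u)_{u\in N(v)}\big),$$
where $t$ is a name, $v$ is a bucket, $u$ ranges over names, $a_u\in\mathbb F$ and $c_u\in\mathcal P$. The space $X$ consists of all such tuples.

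To draw a distribution of the problem, choose independent uniform polynomials $f_u,g_{u,v}\in\mathcal P$ for all names $u$ and buckets $v$. To draw an example from that distribution, choose $t$ and $v$ independently and uniformly, and set
$$a_u=f_u(t),\qquad c_u=f_u+t\,g_{u,v},\qquad y=\pi(f_t(t)). \tag{7}$$
Here $t\,g_{u,v}$ is a scalar multiple of the polynomial $g_{u,v}$. An instance thus holds one value of every polynomial $f_u$ except its own. Two instances with different names in the same bucket $v$ together determine $f_u$ for every $u\in N(v)$.

The algorithm has to handle arbitrary examples, which need not have the form (7). We say that an example with name $t$ *agrees* with a pair $(u,f)$, where $u$ is a name and $f\in\mathcal P$, if
$$t\ne u\ \text{ and }\ a_u=f(t),\qquad\text{or}\qquad t=u\ \text{ and }\ y=\pi(f(t)).$$
A *repeat* in a sequence is an entry that equals an earlier entry. The algorithm is given in Figure 1. Its hypotheses depend only on the name of an instance.

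---

**Input:** $m$ examples. Example $i$ has name $t_i$, bucket $v_i$, entries $a_{i,u}$ and $c_{i,u}$, and label $y_i$.

To *reject* is to output the constant hypothesis $0$ and the bound $1$.

1. Reject if $t_1,\dots,t_m$ has a repeat, or if $v_1,\dots,v_m$ has more than $K$ repeats.
2. For every $i<j$ with $v_i=v_j$ and every $u\in N(v_i)$:

   (a) *Open* the name $u$ by computing $f=(t_jc_{i,u}-t_ic_{j,u})/(t_j-t_i)$.

   (b) Reject unless all $m$ examples agree with $(u,f)$.
3. Set $h^*(t_i)=y_i$ for each $i$. For every other name $u$, find the $f\in\mathcal P$ with $f(t_i)=a_{i,u}$ for all $i$, and set $h^*(u)=\pi(f(u))$.
4. Output $h^*$ and the bound $b=8s/m$.

**Figure 1:** the self bounding algorithm **Audit**.

---

We first show that $m-1$ examples are almost useless.

**Lemma 6** *The problem has $\gamma_{m-1}\le\gamma$.*

**Proof:** Consider $m-1$ training examples and a test instance with name $t$. Call $t$ *exposed* if it is the name of a training example, or if two of these $m$ instances lie in a common bucket $v$ with $t\in N(v)$. Names and buckets are independent. By Lemma 5 and (6), the probability that $t$ is exposed is therefore at most
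$$\frac mq+\binom m2\sum_v\frac1{V^2}\cdot\frac{|N(v)|}q\ \le\ \frac1{m^2}+502\,\ell\beta\ \le\ 2\gamma .$$

Fix names and buckets for which $t$ is not exposed. The polynomial $f_t$ enters the training examples and the test instance in only two ways.

First, they contain its values at no more than $m-1$ points, all different from $t$. These values are jointly independent of $f_t(t)$.

Second, they may contain polynomials $f_t+\tau g_{t,v}$ with $\tau\ne0$, at most one for each bucket $v$. Each $g_{t,v}$ is uniform and appears nowhere else. These polynomials are thus uniform and jointly independent of $f_t$ and of the remaining data.

Hence the test label is a fair coin given the training examples and the test instance. Every learner errs with probability at least $(1-2\gamma)/2$. ■

The proof of soundness has two parts. We first show that, under any distribution, the hypothesis of an accepted sample is almost determined by the distribution. We then bound the error of such a hypothesis. For the first part we need a form of the birthday bound.

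**Lemma 7** *Take $n$ independent draws from a distribution $\mu$. Let $a\ge n/4$, and let $U$ be a set with $|U|\le a$ and $\mu(U)\ge1/2$. The number $R_U$ of repeats that lie in $U$ satisfies*
$$\mathbf E\,2^{-R_U}\le2\exp\Big(-\frac{n^2}{112\,a}\Big).$$

**Proof:** Replace $n$ by an independent Poisson number of draws with mean $n/2$. This number is at most $n$ with probability at least $1/2$, and $R_U$ is nondecreasing in the number of draws. It therefore suffices to prove the bound, without the factor $2$, in the Poisson model.

In that model the counts of the values $v$ are independent Poisson variables with means $\lambda_v=n\mu(v)/2$. For a Poisson variable $Z$ with mean $\lambda$,
$$\mathbf E\,2^{-\max(Z-1,0)}=1-(1-e^{-\lambda/2})^2=e^{-\phi(\lambda)},\qquad\phi(\lambda)=\frac\lambda2-\ln(2-e^{-\lambda/2}).$$
The function $\phi$ is convex and nondecreasing, with $\phi(0)=0$. On $[0,1]$ it satisfies $\phi(\lambda)\ge(1-e^{-\lambda/2})^2\ge\lambda^2/7$. Since $\sum_{v\in U}\lambda_v\ge n/4$, Jensen's inequality gives
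$$\sum_{v\in U}\phi(\lambda_v)\ge a\,\phi\Big(\frac n{4a}\Big)\ge\frac{n^2}{112\,a}.\qquad■$$

**Lemma 8** *For every distribution $\mathcal D$ on $X\times\{0,1\}$ there is a function $h_{\mathcal D}$ of the name with the following property. With probability at least $1-\delta/2$, either* **Audit** *rejects, or $h^*$ and $h_{\mathcal D}$ differ on fewer than $2s$ names.*

**Proof:** Suppose that some set of $m$ names has probability at least $1/2$. By Lemma 7, the names in the sample are distinct with probability at most $2e^{-m/112}\le\delta/2$, and any $h_{\mathcal D}$ will do. Assume from now on that there is no such set.

For each name $u$, choose $f_u^*\in\mathcal P$ to maximize the probability that an example agrees with $(u,f_u^*)$. Define $h_{\mathcal D}(u)=\pi(f^*_u(u))$. We consider two modes of failure.

*A wrong polynomial passes the check.* Let $f\ne f_u^*$. If an example agrees with both $(u,f)$ and $(u,f_u^*)$, then its name is $u$ or a root of $f-f_u^*$. There are at most $m$ such names, so the two probabilities of agreement sum to at most $3/2$. By the choice of $f_u^*$, an example agrees with $(u,f)$ with probability at most $3/4$.

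The polynomial computed in step 2(a) depends only on examples $i$ and $j$, and the other examples are independent of these two. Take a union bound over $i$, $j$ and $u$. The probability that some opened polynomial $f\ne f^*_u$ passes step 2(b) is at most
$$m^2q\,(3/4)^{m-2}\le\delta/4 .$$

*Many faulty names escape the audit.* Split the sample by position into two halves, each of size at least $\lfloor m/2\rfloor$. For $r=1,2$, let $B_r$ be the set of names $u$ such that some example in half $r$ disagrees with $(u,f_u^*)$. We say that $B_1$ *escapes* if all of the following hold:

* $|B_1|\ge s$;
* the buckets of the second half have at most $K$ repeats;
* none of these repeats is a bucket $v$ for which $N(v)$ meets $B_1$.

Escape of $B_2$ is defined symmetrically.

Condition on the first half, and suppose that $|B_1|\ge s$. Let $W$ be the set of buckets $v$ for which $N(v)$ meets $B_1$. By Lemma 5, its complement $\overline W$ contains at most $V/300$ buckets. At least one of $W$ and $\overline W$ has probability at least $1/2$ under $\mathcal D$.

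We apply Lemma 7 to the buckets of the second half. Its size $n$ satisfies $n^2/112\ge m^2/500\ge\ell V$ and $V/300\ge n/4$. If $W$ has probability at least $1/2$, then
$$\mathbf P[R_W=0]\le2e^{-\ell}.$$
If $\overline W$ has probability at least $1/2$, then
$$\mathbf P[R_{\overline W}\le K]\le2^K\cdot2e^{-300\ell}\le2e^{-\ell}.$$
Thus $B_1$ escapes with probability at most $2e^{-\ell}\le\delta/8$, and the same is true of $B_2$.

With probability at least $1-\delta/2$ neither mode of failure occurs. Suppose that neither occurs and that **Audit** does not reject. Every opened name $u$ was then opened as $f^*_u$ and passed the check, so it lies outside $B_1\cup B_2$. Each half has at most $K$ bucket repeats. Since neither set escapes, $|B_1|<s$ and $|B_2|<s$.

Finally, let $u\notin B_1\cup B_2$, so that all examples agree with $(u,f_u^*)$. If $u=t_i$ for some $i$, then $h^*(u)=y_i=h_{\mathcal D}(u)$. Otherwise the interpolation in step 3 returns $f_u^*$, and again $h^*(u)=h_{\mathcal D}(u)$. ■

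**Proof of Theorem 4:** Claim 1 is Lemma 6.

For claim 2, fix a distribution of the problem. The names have a repeat with probability at most $m^2/(2q)\le1/m$. Given the earlier buckets, the $i$th bucket is a repeat with probability at most $(i-1)/V$. The number $R$ of bucket repeats therefore satisfies $\mathbf E\,2^R\le e^{m^2/(2V)}$, and
$$\mathbf P[R>K]\le2^{-400\ell}e^{251\ell}\le\delta .$$
If step 1 does not reject, then by (7) every polynomial computed for a name $u$ equals $f_u$. All checks pass, and $h^*$ has zero error. By (6), the bound $8s/m$ is $O(\ln(1/\delta)/(\gamma m))$.

For claim 3, let $\mathcal D$ be arbitrary. Let $E_1$ be the set of examples that $h_{\mathcal D}$ misclassifies. Let $E_2$ be the set of examples whose name is among the $2s$ most probable names. Neither set depends on the sample.

By the Chernoff bound, a fixed set of probability greater than $4s/m$ receives at most $2s$ examples with probability at most $e^{-s/2}\le\delta/16$. Exclude this event for $E_1$ and for $E_2$, and exclude the failure event of Lemma 8. The excluded events have total probability less than $\delta$.

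If **Audit** rejects, its bound is correct. Otherwise the names in the sample are distinct, so $E_2$ receives at most $2s$ examples. Moreover, $h^*$ makes no mistake on the sample and differs from $h_{\mathcal D}$ on fewer than $2s$ names, so $E_1$ also receives at most $2s$ examples. Both sets therefore have probability at most $4s/m$. The names on which $h^*$ and $h_{\mathcal D}$ differ have total probability at most $\mathcal D(E_2)$, and hence
$$\mathrm{err}(h^*)\le\mathcal D(E_1)+\mathcal D(E_2)\le 8s/m .$$

An example has $O(m^4\log m)$ bits, and each step of Figure 1 takes polynomial time. The output depends on the sample only as a multiset. An **ESQ** algorithm can recover this multiset with polynomially many queries. It asks for the frequencies of prefixes of the encoded examples, and extends only those prefixes whose frequency is positive. ■

### 3.1 DISCUSSION

Theorems 3 and 4 together determine the trade-off.

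**Corollary 9** *Assume (5). Consider the values $\epsilon$ that some sound algorithm certifies with probability $1/2$ on some problem with $\gamma_{m-1}\le\gamma$. Their infimum is*
$$\Theta\Big(\frac{\ln(1/\delta)}{\gamma m}\Big).$$

**Proof:** The upper bound is Theorem 4. For the lower bound, take $k=1$ and $p=1/2$ in Theorem 3. Since $\log_2(1/\delta)\ge4$, either $\epsilon\ge1/2$ or $\epsilon\ge\log_2(1/\delta)/(16\gamma m)$. By (5), the latter quantity is less than $1/2$. ■

At one end of the range, $\gamma$ is a small constant. **Audit** then certifies $O(\ln(1/\delta)/m)$, which is the rate that $m$ fresh test examples would give.

At the other end, $\delta$ and the certified error are small constants, and $\gamma=O(1/m)$. Leave-one-out cross validation of any learner then makes at least $m/2-O(1)$ mistakes in expectation, on a sample from which **Audit** can certify, say, one percent error. More generally, a hold-out or cross validation estimate has expectation at least $1/2-\gamma$ whenever its splits are chosen independently of the data.

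The figures in the introduction come from $\delta=1/m$ and $\gamma=\sqrt{(\ln m)/m}$. Theorem 2 applies in particular to the learner inside **Audit**. So even for the same learner and the same hypothesis, the bound of **SB-ESQ** can be improved from at least $1/2-o(1)$ to $o(1)$ in expectation.

## 4 ERROR BOUNDS WITH A KNOWN INPUT DISTRIBUTION

The problem of Section 3 stores information about the target in the instances. When the input distribution is known, Theorem 3 limits what is possible. If a bound of order $\ln(1/\delta)/m$ is certified with probability $p$, then for every fixed $\theta>0$ a constant edge survives the removal of $(p-\theta)\log_2(1/\delta)$ examples.

We show that, up to a $\ln\ln m$ term in the bound, this limit is reached by the algorithm **Gen** of [6], which outputs a hypothesis of least training error in a class $H$. Soundness is still required for all distributions, with arbitrary marginals.

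**Theorem 10** *Let $m$ be sufficiently large and let $e^{-\sqrt m}\le\delta\le1/16$. Put $r=\lceil\log_2(16/\delta)\rceil$ and $L=\lceil40\ln m\rceil$. There is a list $H$ of $2^{m-r}$ hypotheses on a domain of $m^3$ points with the following properties.*

1. *Run* **Gen** *on $H$. If the instances are distinct and the training error is zero, output*
$$b=\frac1m\ln\frac{2L}\delta ,$$
*and otherwise output $b=1$. This algorithm is sound.*
2. *Consider the problem with uniform instances labeled by a uniformly chosen member of $H$. The algorithm certifies $\frac1m\ln\frac{2L}{\delta}$ with probability $1-1/m$, while*
$$\gamma_{m-r-j}\le8\cdot2^{-j/4}+m^{-2}\qquad\text{for all }0\le j\le m-r .$$

**Proof:** Let $H$ consist of $M=2^{m-r}$ independent uniformly random functions $h_1,\dots,h_M$. We show that three properties hold together with positive probability.

(A) *For any $L$ distinct indices, there are fewer than $20m$ points at which at least three quarters of the corresponding functions take the same value.*

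By Hoeffding's inequality, a given point has this property with probability at most $2e^{-L/8}$. So (A) fails with probability at most $M^L(2m^3e^{-L/8})^{20m}=o(1)$.

For the second property, let $z$ be a sequence of $2m$ labeled examples. If $h_i$ makes fewer than $m/16$ mistakes on $z$, put $Y_i(z)=0$. Otherwise let $Y_i(z)$ be the fraction of sets of $m$ positions in which the instances are distinct and $h_i$ makes no mistake.

(B) *For every $z$, $\ \sum_iY_i(z)\le2^{1-r}$.*

For fixed $z$ the variables $Y_i(z)$ are independent and have mean at most $2^{-m}$. They are bounded by $2^{-m/16}$, because a random half of the positions avoids $e$ given positions with probability at most $2^{-e}$. By the Chernoff bound and a union bound over $z$, property (B) fails with probability at most
$$(2m^3)^{2m}\exp\big(-2^{m/16-r}/3\big)=o(1).$$

(C) *The edges satisfy the inequalities in claim 2.*

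Given $n=m-r-j$ examples, the posterior of the target is uniform on the consistent indices. Let $Z$ be their number. Over the choice of $H$, and given the instances, $Z-1$ is binomial with $M-1$ trials and success probability at least $2^{-n}$. Hence $\mathbf E[1/Z]\le2^n/M=2^{-j}$.

At a point outside the sample, the values of the consistent functions are independent fair coins. The expected edge of their majority vote is thus at most $\mathbf E[1/(2\sqrt Z)]\le2^{-j/2}/2$. Let $e_j(H)\ge0$ be the contribution of such points to $\gamma_n$. Then $\mathbf E\sum_j2^{j/4}e_j(H)<4$, so with probability at least $1/2$ this sum is at most $8$. Points inside the sample contribute at most $m^{-2}$ to the edge. So (C) holds with probability at least $1/2$.

Fix $H$ satisfying (A), (B) and (C). Uniform instances are distinct with probability at least $1-1/m$, which completes claim 2.

To prove soundness, let $\mathcal D$ be arbitrary. If some set of at most $20m$ points has probability at least $1/2$, then by Lemma 7 the instances are distinct with probability at most $2e^{-m/2240}\le\delta$, and we are done.

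Otherwise fewer than $L$ members of $H$ have error at most $1/8$. Indeed, given $L$ such members, Markov's inequality shows that with probability at least $1/2$ three quarters of them classify a random example correctly. By (A) this would give a set of fewer than $20m$ points with probability at least $1/2$. Consequently, the probability that one of these members has error above $\frac1m\ln\frac{2L}\delta$ and is consistent with the sample is at most $\delta/2$.

Every other member of $H$ makes at least $m/16$ mistakes on a second sample of size $m$ with probability at least $1/2$. The two samples together form an exchangeable sequence $z$. Therefore the probability that the instances of the first sample are distinct, and that one of these members is consistent with it, is at most
$$2\,\mathbf E\sum_iY_i(z)\le2^{2-r}\le\delta/4 .$$
The bound thus fails with probability less than $\delta$. ■

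When $\delta\le1/\ln m$, the certified bound is $O(\ln(1/\delta)/m)$. The edge falls below any fixed constant after $\log_2(1/\delta)+O(1)$ examples are removed, which matches Theorem 3.

For comparison, (A) implies that $H$ has at least $M/L$ distinct members. Since **Gen** queries all of them, **SB-ESQ** uses a tolerance above $1/2$ on this class and outputs a bound above $1/2$.

## 5 CONCLUSIONS AND SUGGESTED FUTURE DIRECTIONS

A sound error bound does not require that most labels in the sample be predictable from the rest. To certify error $\epsilon$, an edge of order $\ln(1/\delta)/(\epsilon m)$ in predicting them is always necessary, and on suitable problems it is sufficient. The query tree bound of [6] can miss this possibility entirely.

Our constructions are noise free, and the constants in Section 3 are large. It would be desirable to find the corresponding trade-off for noisy labels, where the quantity of interest is the excess of the bound over the true error.

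The class of Section 4 is random and exponentially large. We do not know whether an explicit, efficiently learnable class has the same properties. We also do not know whether, under a known input distribution, a small constant error can be certified while $\gamma_{m-1}$ tends to zero. Theorem 3 does not rule this out.
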